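# Minimax Optimal Dose Recommendation in Contextual Constrained Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A dose-finding trial on a heterogeneous population must share a limited number of patients among subgroups that arrive at different rates, while keeping the average toxicity of every subgroup below a threshold. Lee et al. (2020) formalized this as the contextual constrained clinical trial (C3T) problem. They bounded the recommendation error of a subgroup in terms of its random sample size. In this paper, we determine the optimal error in terms of the budget and the time-horizon themselves, up to universal constants.

We propose C3T-Ledger, an algorithm that assumes only that toxicity increases with the dose. With the prescribed probability, it meets the safety constraint after every patient. For every budget, horizon and arrival distribution, its error is at most twice the value of an explicit oracle allocation problem with a constant fraction of the resources. Under mild conditions on the margins, we prove a matching lower bound for all safe algorithms, even those that know the margins. The two bounds show that safety imposes a minimum sample size on each subgroup and does not change the order of the error exponent.

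## 1 INTRODUCTION

A dose-finding trial looks for the most effective dose among those that patients can tolerate. When the population consists of subgroups, the answer may differ between them, and one trial has to solve several dose-finding problems at once.

Three constraints make this difficult. The subgroups share one budget, so effort spent on a nearly undecidable subgroup is lost to the others. The trial has a deadline, so a rare subgroup cannot be sampled at will. Finally, locating the highest safe dose means trying doses that may be unsafe, while the average toxicity must remain acceptable.

Lee et al. (2020) introduced the C3T problem to capture these constraints. Their main guarantee states that, under a one-parameter toxicity model, the algorithm C3T-Budget errs on subgroup $s$ with probability at most
$$M_{R1}e^{-M_{R2}N_s(T)}.$$
Here $N_s(T)$ is the sample size of the subgroup, and $M_{R1}\ge 2K^2$ for $K$ doses. The number of patients that the recruitment rule gives to a subgroup is random and is not analyzed. The theorem therefore does not say what error a budget $B$ and a horizon $T$ can achieve, and no lower bound is given.

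In this paper, we answer that question with a new algorithm. Let subgroup $s$ have arrival probability $\pi_s$, efficacy gap $\Delta_s$, toxicity margin $\epsilon_s$, slack $\sigma_s$ at the lowest dose, and safety level $\delta_s$. Under the conditions of Corollary 1, and up to universal constant factors in $B$, in $T$ and in its value, the minimax expected number of wrong recommendations is
$$
\min_{\substack{\sum_s x_s\le B\\ 0\le x_s\le \pi_sT}}\ \sum_s
\begin{cases}
1, & x_s<\max\Big\{\dfrac{K}{\Delta_s^2},\dfrac{\log K}{\epsilon_s^2},\dfrac{\log(1/\delta_s)}{\sigma_s^2}\Big\},\\[2mm]
\exp\Big(-x_s\min\Big\{\dfrac{\Delta_s^2}{K},\epsilon_s^2\Big\}\Big), & \text{otherwise.}
\end{cases}
$$
C3T-Ledger attains this value without knowing $\Delta_s$, $\epsilon_s$ or $\sigma_s$. No logarithmic factor separates the upper and lower bounds. Both hold for every budget, including budgets so small that some subgroups have to be given up. The upper bound also adapts to the full profile of efficacy gaps.

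### 1.1 Related Works

The closest work is Lee et al. (2020). For a single group, Shen et al. (2020) give an exponential bound for finding the maximum tolerated dose (MTD), and a bound with a polynomial term for finding the optimal dose under a plateau model. Lee et al. (2021) give a Bayesian design for drug combinations and heterogeneous groups. These works use parametric toxicity models and do not determine the optimal error.

On the methodological side, the closest result is due to Tao et al. (2019). For thresholding bandits, they match the best gap-aware allocation up to constants in the expected number of errors. Ouhamma et al. (2021) improve the constants in the exponent and allow weights. In our terms, their setting has one dose per subgroup, no toxicity, and free choice of the next subgroup. We remove all three restrictions. The form of our index and the product form of our lower bound come from these two papers.

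Multi-bandit best arm identification (Gabillon et al., 2011; Bubeck et al., 2013) allows several arms per subgroup, but has neither arrivals nor safety. Its bounds depend on the total difficulty of all subgroups, so one undecidable subgroup makes them vacuous. Other fixed-budget results constrain the recommended arm (Faizal and Nair, 2022; Mukherjee and Moharir, 2026) or the resources consumed (Li and Cheung, 2026). Wang et al. (2022) study safe exploration at fixed confidence, and Balagopalan et al. (2026) convert fixed-confidence algorithms to a fixed budget at a logarithmic loss. To our knowledge, no earlier work gives matching bounds for C3T.

Our construction also uses several known ideas:

- The recruitment probabilities solve the linear program of Wu et al. (2015), as in Lee et al. (2020). We analyze them with the list-scheduling argument of Graham (1966).
- Saving slack on a safe arm in order to explore comes from conservative bandits (Wu et al., 2016).
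- The MTD search is the backtracking search of Feige et al. (1994), which Cheshire et al. (2021) used for monotone bandits.
- The efficacy search is sequential halving (Karnin et al., 2013), with extra weight on early rounds as in median elimination (Even-Dar et al., 2006).

The new ingredients are a safe batch procedure that reports valid evidence for its own answer, and a leave-one-out analysis of recruitment under random arrivals.

## 2 CONTEXTUAL CONSTRAINED CLINICAL TRIAL (C3T) MODEL

There are $S$ subgroups, $K\ge2$ doses, a horizon $T$, and a budget $1\le B\le T$. In each round, one patient arrives, and belongs to subgroup $s$ with known probability $\pi_s>0$, independently of the past. The agent either skips the patient or enrolls the patient at a dose $k\in\{1,\dots,K\}$. The trial stops after $B$ enrollments or $T$ rounds. We write $N_s$ for the final number of enrolled patients from subgroup $s$, and $I_{s,i}$ for the dose of the $i$-th of them.

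An enrolled patient yields an efficacy outcome $X$ and a toxicity outcome $Y$. The pair is drawn afresh from a law that depends only on $(s,k)$. Its marginals are Bernoulli with unknown means $q_{s,k}$ and $p_{s,k}$. Our only structural assumption is
$$p_{s,1}\le\dots\le p_{s,K}.$$
This includes the model $p_{s,k}=((\tanh u_k+1)/2)^{a_s}$ of O'Quigley et al. (1990) that Lee et al. (2020) use.

Let $\zeta$ be the toxicity threshold and $\theta$ the minimum efficacy. The safe doses, those with $p_{s,k}\le\zeta$, are $1,\dots,U_s$, where $U_s\ge0$. We represent "no dose" as an option $0$ with known efficacy $q_{s,0}=\theta$. The optimal recommendation is
$$k_s^*\in\operatorname*{argmax}_{0\le k\le U_s}q_{s,k}.$$
Our results hold for any tie-breaking convention. All logarithms are natural unless a base is shown.

## 3 C3T WITH LIMITED BUDGET

### 3.1 Problem Formulation

An algorithm $\Pi$ ends by recommending $\hat k_s$ to each subgroup. Given weights $w_s>0$, its error is
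$$D_\Pi(T,B)=\sum_s w_s\,\mathbb P[\hat k_s\ne k_s^*].$$
The choice $w_s=1$ gives the objective of Lee et al. (2020). The choice $w_s=\pi_s$ gives the expected fraction of the population that receives a wrong recommendation.

Given levels $\delta_s\in(0,1)$, we call $\Pi$ *safe* if, for every instance and every $s$ with $p_{s,1}\le\zeta$,
$$\mathbb P\Big[\sum_{i=1}^{N_s}p_{s,I_{s,i}}\le\zeta N_s\Big]\ge1-\delta_s. \tag{1}$$
This is the average toxicity considered in Theorem 1 of Lee et al. (2020). The goal is to minimize $D_\Pi$ over safe algorithms.

### 3.2 Addressing the Budget Constraint

We first define the oracle against which we compete. Let
$$\sigma_s=\zeta-p_{s,1},\qquad \epsilon_s=\min_k|p_{s,k}-\zeta|,\qquad d=\lceil\log_2K\rceil .$$
Suppose that $U_s\ge1$. Let $\Delta_s=\Delta_{s,1}\le\dots\le\Delta_{s,U_s}$ be the sorted gaps $q_{s,k_s^*}-q_{s,k}$ over $k\in\{0,\dots,U_s\}\setminus\{k_s^*\}$. Put
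$$R_s=\lceil\log_2(U_s+1)\rceil,\qquad \Gamma_s=R_s\max_i\frac{i}{\Delta_{s,i}^2},$$
so that $\Gamma_s$ is the usual complexity of sequential halving. We define the *difficulty* $h_s$ and the *entry cost* $b_s$ by
$$
\begin{aligned}
h_s&=\max\Big\{\frac1{\epsilon_s^2},\ \min\Big(\frac{U_s}{\Delta_s^2},\Gamma_s\Big)\Big\},\\
b_s&=\max\Big\{\frac d{\epsilon_s^2},\ \min\Big(\frac{U_s}{\Delta_s^2},\Gamma_s\log(eR_s)\Big),\ \frac1{\sigma_s^2}\log\frac{\log(3/\sigma_s)}{\delta_s}\Big\}.
\end{aligned}\tag{2}
$$
If $U_s=0$, we set $h_s=b_s=\epsilon_s^{-2}$. A zero margin makes both quantities infinite. In all cases $1\le h_s\le b_s$.

The oracle knows these quantities and solves
$$
\Phi(T,B)=\min_{\substack{\sum_sx_s\le B\\0\le x_s\le\pi_sT}}\sum_sw_s\phi_s(x_s),
\qquad
\phi_s(x)=\begin{cases}1,&x<b_s,\\ e^{-x/h_s},&x\ge b_s.\end{cases}\tag{3}
$$

Our agent cannot solve (3), because it does not know which subgroups are worth their entry cost. Instead it keeps an index $J_s$ for each subgroup and spends the budget at the constant rate $\rho=B/T$ on the lowest indices. It sorts the subgroups by increasing index, breaking ties by label, and enrolls an arrival from subgroup $s$ with probability
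$$
\psi_s=\min\Big\{1,\ \frac1{\pi_s}\Big(\rho-\sum_{s'\text{ before }s}\pi_{s'}\Big)_+\Big\}. \tag{4}
$$
These probabilities satisfy $\sum_s\pi_s\psi_s=\rho$.

### 3.3 Addressing the Safety Constraint

The patients of each subgroup are treated in consecutive batches. A batch first accumulates a toxicity credit $W$ at the lowest dose. It then spends at most half of that credit on exploration.

Spending is controlled by guards. A sequence of assignments is *guarded with allowance* $a>0$ if it is run as follows. Before each assignment, compute the sum of $Y-\zeta$ over the sequence so far, and abandon the sequence if this sum exceeds $a-1$. The sum therefore never exceeds $a$.

A batch returns an answer $\hat k$ and a number $Z\ge0$ that measures the evidence for it.

**Algorithm 1: Batch $j\ge1$ of subgroup $s$**

Set $n=2^j$ and $\beta=\sqrt{3n\log(j(j+1)/\delta_s)}$. Every step uses new patients.

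1. **Build credit.** Give dose 1 to $n$ patients and let $W=\sum(\zeta-Y)$. If $W<2\beta$, return $\hat k=0$ and $Z=2(-W)_+^2/n$.

2. **Search for the MTD.**
   - A *test* of dose $k\le K$ gives that dose to $\lfloor n/(9d)\rfloor$ patients, guarded with allowance $W/(72d)$. It reports "safe" if it is not abandoned and its final sum of $Y-\zeta$ is at most $0$. Otherwise it reports "unsafe". A test of $K+1$ uses no patients and reports "unsafe".
   - The search tree has root $[1,K]$. Let $m=\lfloor(l+u)/2\rfloor$. A node $[l,u]$ with $l<u$ has children $[l,m]$ and $[m+1,u]$. A node $[l,l]$ has one child, which is a copy of itself.
   - Starting at the root, make $3d$ moves. At $[l,u]$, test $l$, $u+1$ and $m+1$. If $l$ is reported unsafe or $u+1$ is reported safe, move to the parent, or stay if at the root. Otherwise move to a child. When there are two children, choose the right one exactly when $m+1$ is reported safe.
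   - Let $\hat U$ be the left endpoint of the final node.

3. **Check the MTD.** Give each of the doses $\hat U$ and $\hat U+1$ to $n$ patients, each run guarded with allowance $W/8$. Let $Q^-$ and $Q^+$ be the respective sums of $Y-\zeta$ when the runs finish or are abandoned. Set
$$Z^-=2(-Q^-)_+^2/n,\qquad Z^+=2(Q^+)_+^2/n.$$
If $\hat U=K$, omit the second run and set $Z^+=\infty$.

4. **Compare efficacies.** This whole step is guarded with allowance $W/8$. Let $R=\lceil\log_2(\hat U+1)\rceil$, and for $r=1,\dots,R$ let
$$m_r=2^{R-r},\qquad t_r=\Big\lfloor\frac n{m_r}\Big(\frac1{4R}+\frac1{8r^2}\Big)\Big\rfloor .$$
   - Start with the options $0,\dots,\hat U$. Option $0$ uses no patients and always has empirical efficacy $\theta$.
   - In round $r$, give each remaining option to $t_r$ patients. Keep the $m_r$ options with the highest empirical efficacies in that round. Let $o_r$ be the highest empirical efficacy among those discarded.
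   - Give the last remaining option $\hat k$ to $n$ more patients, and let $\tilde q$ be its empirical efficacy on them.

   If some $t_r=0$ or the step is abandoned, return $(0,0)$. Otherwise return $\hat k$ and
$$Z=\big(\min\{Z^-,Z^+,Z^{\rm e}\}\big)_+,\qquad Z^{\rm e}=\min_r\big\{t_r(\tilde q-o_r)_+^2-2\log r\big\}.$$

Round $r$ of Step 4 starts with more than $m_r$ and at most $2m_r$ options, and $\sum_r2m_rt_r\le n$. The four steps thus use at most $n$, $n$, $2n$ and $2n$ patients. Hence batch $j$ uses at most $6\cdot2^j$ patients.

### 3.4 C3T-Ledger

Let $(\hat k_{s,j},Z_{s,j})$ be the output of batch $j$ of subgroup $s$. We add an empty batch $0$ with output $(0,0)$. The *score* of a batch is
$$V_{s,j}=2^je^{Z_{s,j}}/w_s .$$
A score is high when the answer is well supported, and also when the subgroup has already been expensive. The second effect keeps undecidable subgroups from exhausting the budget.

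**Algorithm 2: C3T-Ledger**

1. Regard batch $0$ of every subgroup as completed.
2. In each round, until the budget or the horizon is exhausted:
   - Let $J_s$ be the highest score among the completed batches of $s$.
   - Enroll the arriving patient with the probability (4).
   - If the patient is enrolled, give the next dose required by the current batch of that subgroup. When a batch finishes, start the next one.
3. For each $s$, recommend the answer of a completed batch with the highest score.

### 3.5 Theoretical Analysis

The proofs are given in the supplementary material. The first result concerns safety.

**Theorem 1.** *For every instance and every subgroup $s$, with probability at least $1-\delta_s$, C3T-Ledger satisfies*
$$\frac1m\sum_{i=1}^mp_{s,I_{s,i}}\le\max\{\zeta,p_{s,1}\}\qquad\text{for all }1\le m\le N_s .$$
*In particular, C3T-Ledger is safe.*

Compared with Theorem 1 of Lee et al. (2020), this bound has no tolerance term, holds after every patient, and needs no parametric model. Our main result bounds the recommendation error.

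**Theorem 2.** *Let $c=10^{-8}$. For every instance, every arrival distribution and all $1\le B\le T$, C3T-Ledger satisfies*
$$D_\Pi(T,B)\le2\,\Phi(cT,cB). \tag{5}$$
*Moreover, for every subgroup $s$ and every $N\geq 0$,*
$$\mathbb P[\hat k_s\ne k_s^*,\ N_s\ge N]\le\phi_s(cN). \tag{6}$$

Inequality (6) is the counterpart of Theorem 2 of Lee et al. (2020). Once the entry cost is covered, it has prefactor one, and the toxicity part of its exponent does not depend on $K$. Inequality (5) also accounts for recruitment.

For example, take unit weights and let
$$E=\min\Big\{\frac B{\sum_sh_s},\ \min_s\frac{\pi_sT}{h_s}\Big\}.$$
If $cE\ge\max_sb_s/h_s$, the allocation $x_s=cEh_s$ gives $D_\Pi\le2Se^{-cE}$. The safety levels do not appear in this exponent.

We next show that (5) cannot be improved in the minimax sense. Fix positive numbers $\bar\Delta_s,\bar\epsilon_s,\bar\sigma_s$. Let $\mathcal M$ be the class of instances with $\Delta_s\ge\bar\Delta_s$, $\epsilon_s\ge\bar\epsilon_s$ and $\sigma_s\ge\bar\sigma_s$ for all $s$. The minimax error is
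$$D^*(T,B)=\inf_{\Pi\text{ safe}}\ \sup_{\mathcal M}D_\Pi(T,B).$$
The algorithms in this infimum may depend on $\mathcal M$, but must satisfy (1) outside $\mathcal M$ as well. Define $\bar\phi_s$ and $\bar\Phi$ as in (3), using
$$\bar h_s=\max\Big\{\frac K{\bar\Delta_s^2},\frac1{\bar\epsilon_s^2}\Big\},\qquad
\bar b_s=\max\Big\{\frac K{\bar\Delta_s^2},\frac d{\bar\epsilon_s^2},\frac{\log(1/\delta_s)}{\bar\sigma_s^2}\Big\}.$$

**Theorem 3.** *Suppose that $\zeta,\theta\in[0.15,0.85]$ and that, for every $s$,*
$$\delta_s\le\tfrac14,\qquad\bar\epsilon_s\le\bar\sigma_s\le\tfrac1{20},\qquad\bar\Delta_s\le\max\Big\{\bar\epsilon_s,\frac1{20\sqrt K}\Big\}.$$
*Then, for all $1\le B\le T$,*
$$D^*(T,B)\ge\tfrac1{32}\,\bar\Phi(10^4T,10^4B).$$

**Corollary 1.** *Suppose in addition that $\delta_s\le1/\log(3/\bar\sigma_s)$ for every $s$. There is a universal integer $C$ such that C3T-Ledger, which does not know $\mathcal M$, satisfies*
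$$\sup_{\mathcal M}D_\Pi(CT,CB)\le2\,\bar\Phi(10^4T,10^4B)\le64\,D^*(T,B)\qquad\text{for all }1\le B\le T .$$

For $\delta_s=0.05$, the additional condition holds whenever $\bar\sigma_s\ge10^{-8}$.

## 4 DISCUSSION

### 4.1 Parametric Dose-Toxicity Models

Theorems 1 and 2 apply directly to the one-parameter model of Lee et al. (2020). Theorem 3 concerns the monotone model, and a parametric assumption may reduce its toxicity terms.

The efficacy term cannot be reduced in this way. Let $\theta\in[0.15,0.85]$ and $\bar\Delta_s\le1/20$. Fix any toxicity curves with $U_s\ge1$, and reveal them to the agent. Section D.3 shows that every algorithm has an instance with $\Delta_s\ge\bar\Delta_s$ on which
$$D_\Pi(T,B)\ge\frac14\min_x\sum_sw_s\exp\big(-176\,x_s\bar\Delta_s^2/U_s\big), \tag{7}$$
where $x$ ranges over the allocations in (3).

Suppose that $U_s/\bar\Delta_s^2$ is at least as large as the two toxicity terms of $b_s$. Then $\phi_s(x)\le e\cdot\exp(-x\bar\Delta_s^2/U_s)$, so (5) matches (7) up to constants. In this regime, C3T-Ledger is optimal within the parametric model too.

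### 4.2 Scope of the Results

The constants are large and have not been optimized. The results identify the optimal rates, and we make no claim about performance at practical sample sizes.

Optimality is proved over the margin classes $\mathcal M$, under the stated conditions. We do not claim it for each individual gap profile. Even for one subgroup, adapting to the profile can cost a factor $\log K$ (Carpentier and Locatelli, 2016).

As in the original problem, safety refers to average toxicity. Individual patients may receive unsafe doses, and the search may skip dose levels. We do not study the cumulative efficacy within the trial.

## 5 CONCLUSION

We have characterized the minimax recommendation error of the C3T problem up to universal constants, and attained it with one algorithm that knows none of the margins. The budget limits the total sample size, and the horizon limits the sample size of each subgroup. Safety adds an entry cost of order $\log(1/\delta_s)/\sigma_s^2$. Finding sharp constants remains open.

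---

# Supplementary Material

## A PRELIMINARIES

Let $\xi_1,\xi_2,\dots$ be an adapted sequence in which each term, given the past, lies in an interval of length one. Hoeffding's lemma and Ville's inequality give the following for $a>0$.

**(P1)** If the conditional means are at most $0$, then $\mathbb P[\max_{m\le n}\sum_{i\le m}\xi_i\ge a]\le e^{-2a^2/n}$.

**(P2)** If the conditional means are at most $-\epsilon<0$, then $\mathbb P[\sup_m\sum_{i\le m}\xi_i\ge a]\le e^{-8\epsilon a}$.

We also use the following standard facts (Tsybakov, 2009; Lattimore and Szepesvári, 2020).

**(P3)** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**(P4)** For laws $P,Q$ and an event $\mathcal E$,
$$P(\mathcal E)+Q(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)},\qquad \mathrm{KL}(P,Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2 .$$

**(P5)** Any test among $m$ equally likely laws $P_1,\dots,P_m$ errs with probability at least
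$$1-\frac{\frac1m\sum_u\mathrm{KL}(P_u,P_1)+\log2}{\log m}.$$

The doses given within a subgroup depend only on the earlier outcomes of that subgroup. We may therefore generate the whole infinite sequence of its batches in advance. We call this sequence the *record* of the subgroup. The records are independent of each other, of the arrivals, and of the recruitment coins. The trial reveals an initial segment of each record.

## B PROOF OF THEOREM 1

Fix $s$, and let $p$ denote the toxicity probability of the dose that a patient receives. Batch $j$ has at most $6n$ patients. By (P1), the probability that some partial sum of $p-Y$ within this batch reaches $\beta$ is at most
$$e^{-2\beta^2/(6n)}=\frac{\delta_s}{j(j+1)}.$$
These bounds sum to $\delta_s$ over $j\ge1$. Assume from now on that none of these events occurs.

**Case 1: $p_{s,1}\le\zeta$.** It suffices to show that $\sum(\zeta-p)\ge0$ over every initial segment of every batch. During Step 1, every term is nonnegative. If the batch continues, then $W\ge2\beta$, and its allowances total at most
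$$9d\cdot\frac W{72d}+\frac{3W}8=\frac W2 .$$
Every longer initial segment therefore has $\sum(\zeta-Y)\ge W/2\ge\beta$. It follows that
$$\sum(\zeta-p)=\sum(\zeta-Y)-\sum(p-Y)>0 .$$

**Case 2: $p_{s,1}>\zeta$.** In Step 1 of every batch, $W<\sum(p-Y)<\beta$. Every batch stops there, so only dose 1 is used. ∎

## C PROOF OF THEOREM 2

Throughout this section, $A=30000$. We first analyze a single batch, then the choice among batches, and then recruitment.

### C.1 Evidence of a Single Batch

Fix a subgroup with $b_s<\infty$, so that $k_s^*$ is unique, and drop the subscript $s$. The first lemma says that a wrong answer rarely has strong evidence, whatever the batch size.

**Lemma 1.** *For every batch $j\ge0$ and every real $z$,*
$$\mathbb P[\hat k\ne k^*,\ Z\ge z]\le3e^{-z}.$$

*Proof.* We may assume that $z>0$ and $j\ge1$.

If the batch returns in Step 1 and is wrong, then $k^*\ne0$, so dose 1 is safe. The event $Z\ge z$ then requires $\sum(Y-\zeta)\ge\sqrt{nz/2}$. By (P1), this has probability at most $e^{-z}$.

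Otherwise, condition on Steps 1 and 2. If $\hat U>U$, dose $\hat U$ is unsafe, and (P1) gives $\mathbb P[Z^-\ge z]\le e^{-z}$. If $\hat U<U$, dose $\hat U+1$ is safe, and (P1) gives $\mathbb P[Z^+\ge z]\le e^{-z}$. The maximal form of (P1) covers abandoned runs.

Suppose that $\hat U=U$. Abandoning Step 4 gives $Z=0$, so it suffices to analyze this step without its guard and with all $t_r\ge1$. Generate in advance the empirical efficacy $\bar q_{k,r}$ of every option $k$ in every round $r$. If $k^*$ is discarded in round $r$, then
$$\tilde q-o_r\le(\tilde q-q_{\hat k})+(q_{k^*}-\bar q_{k^*,r}).$$
The first term on the right uses $n\ge t_r$ new patients. Apply Hoeffding's lemma to it conditionally on all the $\bar q_{k,r}$, and then to the second term. The moment generating function of the right side is at most $e^{\lambda^2/(4t_r)}$. Hence the right side is at least $g>0$ with probability at most $e^{-t_rg^2}$. Taking $t_rg^2=z+2\log r$ and summing over $r$ gives
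$$\mathbb P[\hat k\ne k^*,\ Z^{\rm e}\ge z]\le e^{-z}\sum_rr^{-2}\le2e^{-z}.$$

The conditional probability is thus at most $2e^{-z}$ for every value of $\hat U$. Adding the contribution of Step 1 proves the lemma. ∎

The second lemma says that a large batch is correct and has strong evidence.

**Lemma 2.** *If $y\ge b$ and $n=2^j\ge Ay$, then*
$$\mathbb P\big[\hat k\ne k^*\text{ or }Z<5+y/h\big]\le\tfrac1{10}e^{-y/h}.$$

*Proof.* Put $z=5+y/h$, so that $6\le z\le6y/h$. By (2), $n\epsilon^2\ge Ay/h\ge5000z$. We show that the failure probability is at most $7e^{-z}$. This suffices because $7e^{-5}<1/10$.

If $U=0$, then $W\le-n\epsilon/2$ except with probability $e^{-n\epsilon^2/2}\le e^{-z}$. The batch then returns the correct answer $0$ with $Z\ge n\epsilon^2/2\ge z$.

Assume now that $U\ge1$. Then $\sigma\ge\epsilon$ and $n\epsilon\ge n\epsilon^2\ge Ad$. We analyze each step conditionally on the success of the earlier ones.

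**Bound for Step 1.** Let $v=n\sigma^2$ and $L=\log(\log(3/\sigma)/\delta)$. By (2), $v\ge A\max\{1,L\}$. Also,
$$j+1=\log_2(2v)+2\log_2(1/\sigma)\le v\log(3/\sigma).$$
Therefore
$$48\log\frac{j(j+1)}\delta\le96(\log v+L)\le v,$$
which means that $2\beta\le n\sigma/2$. By (P1), $W\ge n\sigma/2$ except with probability $e^{-n\sigma^2/2}\le e^{-z}$. In that case the batch continues, and the guard thresholds satisfy
$$\frac W{72d}-1\ge\frac{n\epsilon}{288d},\qquad\frac W8-1\ge\frac{n\epsilon}{32}. \tag{8}$$

**Bound for Step 2.** A full test uses at least $n/(18d)$ patients. By (P1), its full sum has the wrong sign with probability at most $e^{-n\epsilon^2/(9d)}$. Abandonment causes a wrong report only at a safe dose. By (P2) and (8), this has probability at most $e^{-n\epsilon^2/(36d)}$. Given the past, each test is therefore wrong with probability at most
$$\gamma=2e^{-n\epsilon^2/(36d)}.$$

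The nodes that contain $U$ form an infinite path from the root. Take as target the node of depth $3d$ on this path. A move whose three tests are correct decreases the distance to the target by one. Call any other move faulty; it increases the distance by at most one.

If at most $d$ moves are faulty, the final distance is at most $2d$. All nodes of depth at least $d$ are singletons, so every node within that distance of the target is a copy of $[U,U]$. Consequently,
$$\mathbb P[\hat U\ne U]\le\binom{3d}d(3\gamma)^d\le48^de^{-n\epsilon^2/36}\le e^{-n\epsilon^2/72}\le e^{-z}.$$

**Bound for Step 3.** By (P2) and (8), the run at dose $U$ is abandoned with probability at most $e^{-n\epsilon^2/4}$. Its full sum exceeds $-n\epsilon/2$ with probability at most $e^{-n\epsilon^2/2}$. Outside these two events, $Z^-\ge n\epsilon^2/2\ge z$.

If $U<K$ and the run at $U+1$ is abandoned, then $Q^+\ge n\epsilon/32$ by (8). The probability that it finishes with $Q^+<n\epsilon/2$ is at most $e^{-n\epsilon^2/2}$. Outside this event, $Z^+\ge n\epsilon^2/512\ge z$. Step 3 therefore fails with probability at most $3e^{-z}$.

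**Bound for Step 4.** Only safe doses are used. By (P2) and (8), the step is abandoned with probability at most $e^{-n\epsilon^2/4}\le e^{-z}$. It remains to analyze the step without its guard.

Since $m_r\le2^{1-r}U$, the gap $g_r=\Delta_{\lceil m_r/2\rceil}$ is well defined. Let $\tilde t_r$ be the value of $t_r$ before rounding. We have $\Gamma\ge Rm_r/(2g_r^2)$, and $2^r/r^2\ge(1+\log r)/3$ for all integers $r\ge1$. The two summands of $\tilde t_r$ then give
$$\tilde t_rg_r^2\ge\frac n{8\Gamma},\qquad
\tilde t_rg_r^2\ge\frac{n\Delta^22^r}{16Ur^2}\ge\frac{n\Delta^2(1+\log r)}{48U}.$$
By (2) and $1+\log r\le\log(eR)$, these imply
$$\tilde t_rg_r^2\ge\frac n{48}\max\Big\{\frac1h,\frac{1+\log r}b\Big\}\ge\max\{104z,\ 625(1+\log r)\}.$$
In particular $\tilde t_r\ge1$, so $t_r\ge\tilde t_r/2$ and
$$t_rg_r^2/16\ge z+2\log r. \tag{9}$$

Suppose that $k^*$ is present at the start of round $r$. Call an option *high* if its empirical efficacy in this round exceeds $q_{k^*}-g_r/2$. The option $k^*$ fails to be high with probability at most $e^{-t_rg_r^2/2}$.

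At most $\lceil m_r/2\rceil$ options, including $k^*$, have a gap below $g_r$. Each of the other options, of which there are at most $2m_r$, is high with probability at most $e^{-t_rg_r^2/2}$. For more than $m_r$ options to be high, at least $m_r/2$ of these others must be high. By Markov's inequality, this has probability at most $4e^{-t_rg_r^2/2}$.

Outside these events, every high option is kept. Then $k^*$ survives and $o_r\le q_{k^*}-g_r/2$. If $k^*$ survives every round, then for each $r$ we have $\tilde q\ge q_{k^*}-g_r/4$ except with probability $e^{-ng_r^2/8}\le e^{-t_rg_r^2/8}$.

By (9), all these exceptional events have total probability at most
$$6\sum_re^{-t_rg_r^2/8}\le6e^{-2z}\sum_rr^{-4}\le e^{-z}.$$
Outside them, $\hat k=k^*$ and $Z^{\rm e}\ge\min_r\{t_rg_r^2/16-2\log r\}\ge z$.

**Total bound.** The four steps contribute at most $(1+1+3+2)e^{-z}=7e^{-z}$. ∎

### C.2 Error of the Highest-Scoring Batch

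In the rest of the proof, $J_s$ denotes the final index. The index never decreases during the trial.

**Lemma 3.** *Let $b_s\le x<\infty$, and let $\lambda\in(0,\infty]$ be a random variable independent of the record of $s$. Then*
$$\mathbb P\big[\hat k_s\ne k_s^*\text{ and }(N_s\ge24Ax\text{ or }J_s\ge\lambda)\big]\le\frac14\phi_s(x)+\frac{6Ax}{w_s}\,\mathbb E\Big[\frac1\lambda\Big].$$

*Proof.* Choose $i$ with $Ax\le2^i<2Ax$, and put $\mu=2^ie^{5+x/h_s}/w_s$. For each $m\ge0$, apply Lemma 2 to batch $i+m$ with $y=2^mx$. Since $x/h_s\ge1$, the failure probabilities sum to at most
$$\frac1{10}\sum_{m\ge0}e^{-2^mx/h_s}\le\frac15\phi_s(x).$$
Outside these failures, all batches $j\ge i$ in the record are correct, and $V_{s,i}\ge\mu$.

The first $i$ batches use fewer than $12\cdot2^i<24Ax$ patients. So $N_s\ge24Ax$ implies that batch $i$ is completed. Outside the failures, the event in the lemma therefore implies $J_s\ge\min\{\lambda,\mu\}$. Hence some batch $j<i$ is wrong and has a score of at least $\min\{\lambda,\mu\}$.

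By Lemma 1, batch $j$ is wrong with a score of at least $v$ with probability at most $3\cdot2^j/(w_sv)$. Conditioning on $\lambda$ and summing over $0\le j<i$ gives the bound
$$\frac{3\cdot2^i}{w_s}\,\mathbb E\Big[\frac1\lambda+\frac1\mu\Big]\le\frac{6Ax}{w_s}\,\mathbb E\Big[\frac1\lambda\Big]+3e^{-5}\phi_s(x).$$
The lemma follows from $1/5+3e^{-5}<1/4$. ∎

Taking $x=cN$ and $\lambda=\infty$ proves (6) when $cN\ge b_s$, because $24Ac\le1$. When $cN<b_s$, (6) is trivial.

### C.3 Recruitment under Random Arrivals

Let $\tau_s(\lambda)$ be the number of patients in the record of $s$ who are treated while its index is below $\lambda$. This number depends only on that record.

During batch $j\ge1$, the index is at least $2^{j-1}/w_s$. Only batches with $2^j<2w_s\lambda$ can therefore contribute to $\tau_s(\lambda)$. Summing the batch sizes gives
$$\tau_s(\lambda)\le24w_s\lambda,\qquad\text{and}\qquad\tau_s(\lambda)\le12\cdot2^j\ \text{ whenever }V_{s,j}\ge\lambda. \tag{10}$$

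**Lemma 4.** *For each $s$, there is an event $\mathcal A_s$ with $\mathbb P[\mathcal A_s^c]\le e^{-B/8}+e^{-\pi_sT/32}$ on which the following holds. For every $\lambda$ with $\sum_{s'\ne s}\tau_{s'}(\lambda)\le B/8$,*
$$J_s\ge\lambda\qquad\text{or}\qquad N_s\ge\tfrac18\min\{B,\pi_sT\}.$$

*Proof.* Imagine that the recruitment rule continues without stopping. Given the past, each round enrolls a patient with probability $\rho$. The number of enrollments in $T$ rounds is thus binomial with mean $B$. By (P3), the actual trial enrolls at least $B/2$ patients except with probability $e^{-B/8}$.

Call an enrollment *open* if $\psi_s=1$ when it takes place. If $\pi_s>\rho$, there are none. The probabilities $\psi$ change only after enrollments. Hence, given the history up to the previous enrollment, an open enrollment comes from $s$ with probability $\pi_s/\rho$. The successive indicators of this event are therefore independent Bernoulli variables. We extend them by independent copies if there are only finitely many.

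The first $\lceil B/4\rceil$ indicators have an expected sum of at least $\pi_sT/4$. By (P3), their sum is at least $\pi_sT/8$ except with probability $e^{-\pi_sT/32}$. Let $\mathcal A_s$ be the event that neither exception occurs.

Work on $\mathcal A_s$ and suppose that $J_s<\lambda$. If the trial has at least $B/4$ open enrollments, then $N_s\ge\pi_sT/8$. Otherwise, more than $B/4$ enrollments are not open.

When $\psi_s<1$, rule (4) rejects every subgroup sorted after $s$. An enrollment that is not open therefore goes either to $s$ or to another subgroup whose current index is below $\lambda$. At most $B/8$ enrollments are of the second kind, so $N_s\ge B/8$. ∎

### C.4 Recommended Dose Error Bound

Fix an allocation with $\sum_sx_s\le cB$ and $0\le x_s\le c\pi_sT$. Define
$$F=\sum_sw_s\phi_s(x_s),\qquad\Lambda=\frac{cB}F,\qquad y_s=x_s+\Lambda w_s\phi_s(x_s).$$
Then $\sum_sy_s\le2cB$. We show that $D_\Pi\le2F$.

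**Settled subgroups.** If $x_s\ge b_s$, choose $j_s$ with $Ay_s\le2^{j_s}<2Ay_s$. Call $s$ *settled* if $x_s\ge b_s$ and $V_{s,j_s}\ge12A\Lambda$. This is a property of the record, whether or not the trial reaches batch $j_s$.

For $x_s\ge b_s$, the inequality $e^u\ge u$ gives
$$e^{y_s/h_s}\ge e^{x_s/h_s}\cdot\frac{\Lambda w_s\phi_s(x_s)}{h_s}=\frac{\Lambda w_s}{h_s}.$$
By Lemma 2 and $y_s\ge h_s$, except with probability at most $\phi_s(x_s)$,
$$V_{s,j_s}\ge\frac{Ay_se^5e^{y_s/h_s}}{w_s}\ge e^5A\Lambda\ge12A\Lambda .$$
For $x_s<b_s$, we have $\phi_s(x_s)=1$. Thus every subgroup satisfies
$$\mathbb P[s\text{ is not settled}]\le\phi_s(x_s). \tag{11}$$

**A leave-one-out level.** Let $M_s$ be the total weight of the unsettled subgroups other than $s$, and put
$$\lambda_s=\frac{12AcB}{F+M_s}\le12A\Lambda .$$
This level is independent of the record of $s$. By (11), $\mathbb E[M_s]\le F$, so
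$$\mathbb E[1/\lambda_s]\le\frac F{6AcB}. \tag{12}$$
Apply the second bound of (10) to the settled subgroups and the first bound to the others. For every realization of the records,
$$\sum_{s'\ne s}\tau_{s'}(\lambda_s)\le24A\sum_{s'}y_{s'}+24\lambda_sM_s\le(48+288)AcB\le\frac B8 .$$

**Total bound.** Suppose that $x_s\ge b_s$. We have $24Ax_s\le\min\{B,\pi_sT\}/8$. By Lemma 4, on $\mathcal A_s$ either $J_s\ge\lambda_s$ or $N_s\ge24Ax_s$. Since $x_s\ge h_s\ge1$, we also have
$$\mathbb P[\mathcal A_s^c]\le2e^{-x_s/(32c)}\le\tfrac14\phi_s(x_s).$$
Lemma 3 and (12) now give
$$w_s\,\mathbb P[\hat k_s\ne k_s^*]\le w_s\phi_s(x_s)+\frac{x_s}{cB}F .$$
The same inequality is trivial when $x_s<b_s$. Summing over $s$ gives $D_\Pi\le2F$. Minimizing over the allocation proves (5). ∎

## D PROOF OF THEOREM 3

Fix a safe algorithm. We bound its average error under a prior on $\mathcal M$ that makes the subgroups independent. In all instances below, efficacy and toxicity are independent given the dose.

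### D.1 Construction of the Prior

Fix $s$, and abbreviate $\bar\Delta_s,\bar\epsilon_s,\bar\sigma_s,\delta_s$ to $\Delta,\epsilon,\sigma,\delta$. Let $\nu_0$ be the instance with $p_k=\zeta-\sigma$ and $q_k=\theta-\Delta$ at every dose. Let $\nu_k$ be the same instance with $q_k$ raised to $\theta+\Delta$. Their optimal recommendations are $0$ and $k$, respectively.

Subgroup $s$ is drawn from one of four families, each chosen with probability $1/4$.

- **Family 1.** Take $\nu_0$ with probability $1/2$, and each $\nu_k$ with probability $1/(2K)$.
- **Family 2.** Take $\nu_K$ with $p_K$ replaced by $\zeta-\epsilon$ or $\zeta+\epsilon$, with equal probabilities. The optimal recommendations are $K$ and $0$.
- **Family 3.** If $\Delta>1/(20\sqrt K)$, repeat Family 1. Otherwise let $m=\lceil\sqrt K\rceil$, set $q_k=\theta+\Delta\min\{k,m\}$, and draw $u$ uniformly from $\{1,\dots,m\}$. Set $p_1=\zeta-\sigma$, $p_k=\zeta-\epsilon$ for $2\le k\le u$, and $p_k=\zeta+\epsilon$ for $k>u$. The optimal recommendation is $u$.
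- **Family 4.** Take $\nu_0$ or $\nu_K$ with equal probabilities.

All these instances have monotone toxicity and the required margins. All their means lie in $[0.05,0.95]$. On this interval, the Bernoulli divergence satisfies
$$\mathrm{kl}(a,a')\le\frac{(a-a')^2}{a'(1-a')}\le22(a-a')^2 .$$

Let $x_s=\mathbb E[N_s]$ under the prior. Then
$$\sum_sx_s\le B,\qquad x_s\le\pi_sT. \tag{13}$$
Conditionally on any event of prior probability at least $a$, the expectation of $N_s$ is at most $x_s/a$.

Let $P_\nu$ be the joint law of the trial and the other subgroups' parameters, when subgroup $s$ has parameters $\nu$ and the others follow the prior. Let $N_{s,k}$ count the patients of $s$ who receive dose $k$, and let $\nu[k]$ be the law of their outcomes. The chain rule gives
$$\mathrm{KL}(P_\nu,P_{\nu'})=\sum_k\mathbb E_\nu[N_{s,k}]\,\mathrm{KL}(\nu[k],\nu'[k]). \tag{14}$$

### D.2 Bound for Each Family

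Write $x=x_s$, and let $e_i$ be the probability of an error on $s$ given Family $i$.

**Bound for Family 1.** By (14), $\mathrm{KL}(P_{\nu_0},P_{\nu_k})\le88\Delta^2\,\mathbb E_{\nu_0}[N_{s,k}]$. Also $\mathbb E_{\nu_0}[N_s]\le8x$. By (P4) and Jensen's inequality,
$$e_1\ge\frac1{4K}\sum_ke^{-88\Delta^2\mathbb E_{\nu_0}[N_{s,k}]}\ge\frac14e^{-704x\Delta^2/K}. \tag{15}$$

**Bound for Family 2.** The divergence between the two laws is at most $88\epsilon^2\cdot8x$. By (P4),
$$e_2\ge\tfrac14e^{-704x\epsilon^2}. \tag{16}$$

**Bound for Family 3.** This is the usual information bound for noisy search (see Karp and Kleinberg, 2007). Suppose that $K\ge16$, $\Delta\le1/(20\sqrt K)$ and $10^4x<d/\epsilon^2$. Then $m\ge4$ and $d\le4\log m$. By (14), the average divergence to the law with $u=1$ is at most
$$88\epsilon^2\cdot4x\le\tfrac14\log m .$$
By (P5), $e_3\ge1-\frac14-\frac12=\frac14$.

**Bound for Family 4.** Suppose that $10^4x<\log(1/\delta)/\sigma^2$. Let $\mathcal E$ be the event that some patient of $s$ receives a dose above 1, and let $\alpha=P_{\nu_0}(\mathcal E)$.

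Consider the instance $\nu'$ that has the efficacies of $\nu_0$, with $p_1=\zeta$ and $p_k=\zeta+\sigma$ for $k\ge2$. Under $\nu'$, the event $\mathcal E$ makes the average toxicity exceed $\zeta$. Safety therefore gives $P_{\nu'}(\mathcal E)\le\delta$. By (P4) and (14),
$$\alpha\log\frac1\delta-\log2\le88\sigma^2\cdot8x\le\frac14\log\frac1\delta .$$
Since $\delta\le1/4$, it follows that $\alpha\le3/4$.

The laws $P_{\nu_0}$ and $P_{\nu_K}$ coincide on $\mathcal E^c$, while their optimal recommendations differ. Hence $e_4\ge(1-\alpha)/2\ge1/8$.

### D.3 Total Bound

We claim that $\max_ie_i\ge\frac18\bar\phi_s(10^4x)$. If $10^4x\ge\bar b_s$, this follows from (15) and (16). Otherwise $\bar\phi_s(10^4x)=1$, and one of the following cases applies.

- If $10^4x<K/\Delta^2$, then (15) gives $e_1\ge1/8$.
- If $K/\Delta^2\le10^4x<d/\epsilon^2$, then $\Delta>\epsilon$ because $d\le K$. The hypothesis of the theorem then gives $\Delta\le1/(20\sqrt K)$. For $K\ge16$, we have $e_3\ge1/4$. For $K<16$, we have $d\le4$, and (16) gives $e_2\ge1/8$.
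- If $10^4x<\log(1/\delta)/\sigma^2$, then $e_4\ge1/8$.

Each family has probability $1/4$. The average of $D_\Pi$ under the prior is therefore at least
$$\frac1{32}\sum_sw_s\bar\phi_s(10^4x_s).$$
By (13), this is at least $\frac1{32}\bar\Phi(10^4T,10^4B)$, which proves Theorem 3. ∎

To obtain (7), keep the given toxicity curves and use only the efficacies of Family 1, with $k$ ranging over the $U_s$ safe doses. Now $\nu_0$ has prior probability $1/2$, so $\mathbb E_{\nu_0}[N_s]\le2x_s$. The calculation in (15) gives an error probability of at least $\frac14\exp(-176x_s\bar\Delta_s^2/U_s)$. Summing over $s$ with weights $w_s$ and using (13) proves (7).

## E PROOF OF COROLLARY 1

On $\mathcal M$, we have $h_s\le\bar h_s$. The condition on $\delta_s$ gives
$$\frac1{\sigma_s^2}\log\frac{\log(3/\sigma_s)}{\delta_s}\le\frac{2\log(1/\delta_s)}{\bar\sigma_s^2},$$
so $b_s\le2\bar b_s$. Hence $\phi_s(2x)\le\bar\phi_s(x)$ for all $x\ge0$.

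Take $C=2\cdot10^4/c$. By Theorems 2 and 3, every instance in $\mathcal M$ satisfies
$$D_\Pi(CT,CB)\le2\,\Phi(2\cdot10^4T,\,2\cdot10^4B)\le2\,\bar\Phi(10^4T,10^4B)\le64\,D^*(T,B).\qquad∎$$
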